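# The Cost of Manifold Intersections in Denoising: A Critical Codimension and a Critical Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where two data manifolds cross, a noisy observation does not reveal which one it came from, and existing error bounds for denoising autoencoders pay for this with an ambiguity term. We ask when this payment is necessary. On a single $d$-dimensional manifold in $\mathbb R^D$, the best worst-case reconstruction error is asymptotically $d\sigma^2/D$, where $\sigma^2$ is the expected squared noise magnitude. We call a crossing *free* if it leaves this error unchanged, including its leading constant. We prove that the critical codimension is exactly four. A crossing of codimension at most three is never free, whatever its angles, while an orthogonal crossing of codimension at least four is always free. For shallow crossings, we determine the excess error as an explicit function of the sum of the sines of the principal angles. The excess vanishes at a sharp threshold $S_*\approx2.13$, so a crossing with $k$ equal angles becomes free at an angle asymptotic to $S_*/k$. At a free crossing, shrinkage toward the intersection recovers all the error caused by the ambiguity.

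**Keywords.** denoising autoencoder, intersecting manifolds, minimax risk, principal angles, Stein phenomenon

## 1. Introduction

A denoising autoencoder learns to map a corrupted observation to the clean signal that produced it [19]. When the clean signals lie on a $d$-dimensional manifold in $\mathbb R^D$, noise in the normal directions can be removed, and the error is governed by $d$ [12]. Multiclass data are better modeled by several manifolds, which may intersect.

Yan, Lai and Liao [20] studied this situation under Gaussian noise with covariance $(\sigma^2/D)I_D$. Their bound contains a tangential-noise term of order $d\sigma^2/D$. For intersecting manifolds, it also contains an ambiguity term $8DB^2p_r$, where $B$ bounds the coordinates of the data and $p_r$ is the probability mass near the intersections. Their experiments show that the error rises near a crossing. This raises a question: must an intersection increase the reconstruction error, or can one denoiser keep the error at $d\sigma^2/D$ at every point of the union?

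Existing theory does not decide this. Small-noise expansions are known for the Bayes risk on one smooth manifold [4] and for the smoothed density near boundaries and corners [2]. Recent work on intersecting manifolds concerns clustering [5] and generative modeling [13]. The closest results come from aggregation. For $L$ subspaces of dimension $d$ and unit noise variance, Leung and Barron [11] attain risk $d+4\log L$. The order $\log L$ cannot be improved in general [1]; see [14] for a recent account. Such bounds do not say whether the remainder is needed for a given pair of subspaces. In the other direction, shrinkage improves on the projection onto one subspace as soon as its dimension is at least three [15, 8]. George [6] showed how to shrink toward several subspaces while remaining minimax over the whole ambient space. Our question requires the much smaller risk $d$ on each subspace.

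In this paper, we study the *error floor*, which is the smallest sample-independent term in an error bound valid for every distribution on the union. We first show that its small-noise limit is determined by the pairs of tangent planes along the intersection (Theorem 3.2). We then locate two thresholds. The first is in the codimension $k$ of the intersection inside each manifold. For $k\le3$ the floor is strictly raised at all angles, and for $k\ge4$ an orthogonal crossing does not raise it (Theorem 3.3). This threshold is one higher than that of Stein's paradox. The second is in the angles. For shallow crossings, we find the excess error and the point at which it becomes exactly zero, uniformly in all dimensions (Theorem 3.4).

Section 2 collects facts about principal angles and minimax risk. Section 3 gives the setting and the main results, and Section 4 gives examples. The main proofs are in Section 5, and auxiliary results are proved in Appendix A.

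**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $Z$ is a standard Gaussian vector, and $B_r$ is the closed ball of radius $r$ about the origin. Unless stated otherwise, $C$ and $c$ are positive universal constants whose values may change.

## 2. Preliminaries

### 2.1. Principal angles and clean intersections

Let $V_+\ne V_-$ be $d$-dimensional linear subspaces. Their *codimension of intersection* is $k=d-\dim(V_+\cap V_-)$. They have $k$ nonzero principal angles $\pi/2\ge\theta_1\ge\dots\ge\theta_k>0$. We write
$$a_j=\sin\theta_j,\qquad S=\sum_{j=1}^ka_j .$$
The pair is *orthogonal* if all $k$ angles equal $\pi/2$.

There are $k$ mutually orthogonal two-dimensional blocks, orthogonal to $V_+\cap V_-$, such that $V_\pm$ is spanned by $V_+\cap V_-$ and the vectors
$$e_{\pm,j}=\bigl(\cos(\theta_j/2),\ \pm\sin(\theta_j/2)\bigr)$$
of the $j$th block [7]. Let $P_\pm$ be the orthogonal projection onto $V_\pm$ and let $\Delta=P_+-P_-$. On the $j$th block,
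$$\Delta=a_j\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad |\Delta|=a_jI_2 .$$
In particular, $\operatorname{tr}(P_\pm|\Delta|)=S$.

Two submanifolds *meet cleanly* if their intersection is a submanifold whose tangent space at each point is the intersection of their tangent spaces.

### 2.2. Minimax risk

For $K\subset\mathbb R^D$ and $h>0$, define
$$R_h(K)=\inf_G\sup_{x\in K}\mathbb E\|G(x+hZ)-x\|^2,$$
where $G$ ranges over measurable maps. We write $R=R_1$, so that $R_h(K)=h^2R(K/h)$. We use four classical facts.

- **(F1) Minimax theorem.** $R_h(K)$ is the supremum of the Bayes risks of finitely supported priors on $K$, and it bounds the Bayes risk of every prior on $K$. Also, $R(\mathbb R^d)=d$ [9, Chapter 4].
- **(F2) Admissibility.** For $k\le2$, no estimator of $x\in\mathbb R^k$ from $x+Z$ has risk at most $k$ everywhere and less than $k$ somewhere [15; 10, Chapter 5].
- **(F3) Stein's identity.** If $H$ is locally Lipschitz and $H,\nabla H$ grow at most polynomially, then $\mathbb E\langle PZ,H(x+Z)\rangle=\mathbb E\operatorname{tr}(P\nabla H(x+Z))$ for symmetric $P$ [16].
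- **(F4) Brown's identity.** If a prior on $\mathbb R^k$ gives $x+Z$ the density $f$, then the posterior mean is $y+\nabla\log f(y)$ and the Bayes risk is $k-\int\|\nabla f\|^2/f$ [3].

**Lemma 2.1.**

(i) $R(K\times K')=R(K)+R(K')$.

(ii) If $K\subset B_r$ and every point of $K$ is within $\delta\le1$ of $K'$, then $R(K)\le R(K')+C(1+r)^2\delta$.

**Definition 2.2.** The *ambiguity cost* of a pair of subspaces is
$$\mathcal A(V_+,V_-)=R(V_+\cup V_-)-d\ \ge0 .$$
The pair is *free* if $\mathcal A(V_+,V_-)=0$.

By Lemma 2.1(i), $\mathcal A$ depends only on $\theta_1,\dots,\theta_k$. When computing it, we may therefore assume that $d=k$ and $D=2k$.

## 3. Denoising autoencoders and error floor analysis

### 3.1. Data setting and the error floor

**Setting 1.** As in [20], the clean sample $x$ has law $\mu$ on a compact set $\mathcal M\subset[-B,B]^D$. The observation is $y=x+hZ$, where $h=\sigma/\sqrt D$ and $Z$ is independent of $x$. A denoising autoencoder $\widehat{\mathcal D}\circ\widehat{\mathcal E}$ minimizes the empirical squared reconstruction loss on $n$ independent pairs, over classes of ReLU networks with bounded size, weights and outputs. Its error is $\mathbb E\|\widehat{\mathcal D}\circ\widehat{\mathcal E}(y)-x\|^2$, averaged over the training set and a new pair.

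The following routine fact justifies calling $R_h(\mathcal M)$ the error floor.

**Proposition 3.1.** Under Setting 1, for every $n$ and every training procedure, the supremum of the error over $\mu$ is at least $R_h(\mathcal M)$. Conversely, for every $\delta>0$ and every positive latent dimension, there are network classes and a constant $C'$, independent of $\mu$ and $n$, for which the error is at most $R_h(\mathcal M)+\delta+C'n^{-1/2}$.

### 3.2. Reduction to tangent planes

**Scenario 1 (Pairwise crossings).** The set $\mathcal M=\bigcup_{\ell=1}^L\mathcal M_\ell$ is a union of compact smooth $d$-dimensional submanifolds without boundary. Any two components meet cleanly, with distinct tangent planes, and no point lies on three components. The intersection set $\mathcal I$ is nonempty.

For $x\in\mathcal I$, let $\mathcal A(x)$ be the ambiguity cost of the two tangent planes at $x$.

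**Theorem 3.2.** Under Setting 1 and Scenario 1, as $\sigma^2/D\to0$ with $\mathcal M$ fixed,
$$R_h(\mathcal M)=\Bigl(d+\sup_{x\in\mathcal I}\mathcal A(x)+o(1)\Bigr)\frac{\sigma^2}{D}.$$

Thus the floor agrees with that of a single manifold if and only if every crossing is free. In that case no ambiguity term is needed, even for distributions with $p_r=1$.

**Remark 1.** By Lemma 2.1(i), $R_h(\mathcal M)$ does not change when $\mathcal M$ is placed isometrically in a larger Euclidean space. The limit therefore also covers fixed $\sigma$ and $D\to\infty$.

The proof is in Section 5.1.

### 3.3. The critical codimension

**Theorem 3.3.** Let $V_+\ne V_-$ have codimension of intersection $k$.

(a) If $k\le3$, then $\mathcal A(V_+,V_-)>0$, whatever the principal angles.

(b) If $k\ge4$ and the pair is orthogonal, then $\mathcal A(V_+,V_-)=0$.

The theorem separates three regimes.

- **Codimension one or two.** Projection onto a known component cannot be improved, so nothing offsets the ambiguity.
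- **Codimension three.** Shrinkage improves on the projection onto each component, but not by enough.
- **Codimension at least four.** At an orthogonal crossing, it suffices to select the nearer component and rescale the displacement from the intersection.

**Remark 2.** Even at a free crossing, the component cannot be identified. Two points on different components at distance $O(h)$ cannot be distinguished with vanishing error probability. Component ambiguity therefore does not imply additional reconstruction error.

The proof is in Section 5.2.

### 3.4. The critical angle

Let $m(r)$ be the Bayes risk, at unit noise, for two equally likely points at distance $r$. With $N\sim\mathcal N(0,1)$,
$$m(r)=r^2\,\mathbb E\bigl(1+e^{r^2/2+rN}\bigr)^{-2}=\frac{r^2}{4}e^{-r^2/8}\,\mathbb E\operatorname{sech}(rN/2).\tag{3.1}$$
The first expression is the risk of the posterior mean at either point, and the second is the expected posterior variance. Define
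$$\Psi(S)=\sup_{r>0}\Bigl(m(r)-\frac{S^2}{r^2}\Bigr),\qquad S_*=\max_{r>0}r\sqrt{m(r)} .$$
Then $\Psi(S)>0$ for $S<S_*$ and $\Psi(S)=0$ for $S\ge S_*$. Formula (3.1) gives $S_*<3$. Numerical quadrature gives $S_*\approx2.13$ and $\Psi(0)\approx0.48$; the proofs do not use these two values.

**Theorem 3.4.** There are universal constants $C_1,C_2$ such that every pair $V_+\ne V_-$ satisfies
$$|\mathcal A(V_+,V_-)-\Psi(S)|\le C_1\sqrt{\theta_1}.$$
Moreover, the pair is free if $S\ge S_*+C_2\sqrt{\theta_1}$, and it is not free if $S\le S_*-C_2\sqrt{\theta_1}$.

The two terms in $\Psi$ have direct meanings.

- **Ambiguity.** A clean point at distance $r$ from the other component suffers the error $m(r)$ of a two-point problem.
- **Shrinkage.** At the same point, shrinking toward the intersection saves $S^2/r^2$.

The relevant quantity is $\sum_j\sin\theta_j$, rather than the squared chordal distance $\sum_j\sin^2\theta_j$. A pair can be free while its chordal distance is arbitrarily small.

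Together, the two theorems give a criterion, up to constants, for arbitrary angles.

**Corollary 3.5.** There is a universal $c_0>0$ such that a pair $V_+\ne V_-$ is not free if $\sum_{j\ge4}\sin\theta_j\le c_0$, and is free if $\sum_{j\ge4}\sin\theta_j\ge64$.

The proofs are in Sections 5.3 and 5.4.

## 4. Examples

**Low codimension.** The three intersecting examples in [20] are crossing segments, circles and $2$-spheres. All have $k=1$, so their floors exceed $d\sigma^2/D$ by a constant factor at small noise. The endpoints of the segments do not matter, because the lower bound in Theorem 3.2 is local. The same conclusion holds under Scenario 1 whenever $d\le3$ or $D\le d+3$, since $k\le\min\{d,D-d\}$.

**Two great spheres.** Let $V_\pm\subset\mathbb R^{2d}$ have all $d$ principal angles equal to $\theta$. Let $\mathcal M$ be the union of the unit spheres of $V_+\times\mathbb R$ and $V_-\times\mathbb R$. These $d$-spheres meet at two poles, where their tangent planes are $V_\pm$.

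For $\theta=\pi/2$, the floor is $(d+o(1))\sigma^2/D$ if and only if $d\ge4$. For $\theta=\lambda/d$ with $\lambda>0$ fixed, the ambiguity cost tends to $\Psi(\lambda)$ as $d\to\infty$. For each $\delta>0$ and all large $d$, the crossing is free for every $\theta\ge(S_*+\delta)/d$ and for no $\theta\in(0,(S_*-\delta)/d]$.

## 5. Proofs of the main results

### 5.1. Proof of Theorem 3.2

Let $T_x$ be the union of the tangent planes of the components through $x$. Put $\Lambda=\sup_{x\in\mathcal M}R(T_x)=d+\sup_{\mathcal I}\mathcal A$.

**Step 1: Lower bound.** Every finite subset of $T_x$ lies within $o(1)$ of $(\mathcal M-x)/h$. Lemma 2.1(ii) and (F1) give $\liminf h^{-2}R_h(\mathcal M)\ge R(T_x)$ for every $x$.

**Step 2: Local upper bound.** Suppose that $I=\mathcal M_1\cap\mathcal M_2$ is nonempty. We claim that $\operatorname{dist}(p,I)\le C_{\mathcal M}\operatorname{dist}(p,\mathcal M_2)$ for $p\in\mathcal M_1$.

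Otherwise there are $p_i\in\mathcal M_1\setminus I$ and $q_i\in\mathcal M_2$ with $\|p_i-q_i\|=o(\|p_i-o_i\|)$, where $o_i$ is a nearest point of $I$ to $p_i$. Along a subsequence, all three points converge to some $o\in I$, and $(p_i-o_i)/\|p_i-o_i\|$ converges. Its limit is a unit vector tangent to both components and normal to $I$ at $o$. This contradicts cleanness.

Fix $r$. For small $h$, a ball $z+B_{rh}$ with $z\in\mathcal M$ meets at most two components. If it meets two, the claim gives a point $o$ of their intersection within $C_{\mathcal M}rh$ of $z$. If it meets one, put $o=z$. In either case, $\mathcal M\cap(z+B_{rh})$ lies within $o(h)$ of $o+T_o$, uniformly in $z$. By Lemma 2.1(ii),
$$\sup_{z\in\mathcal M}R_h\bigl(\mathcal M\cap(z+B_{rh})\bigr)\le(\Lambda+o(1))h^2.\tag{5.1}$$

**Step 3: Localization.** Fix $\gamma>0$ and draw an independent standard Gaussian vector $W$. The observations
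$$y'=y+h\sqrt\gamma\,W,\qquad y''=y-hW/\sqrt\gamma$$
are independent given $x$, and $y'$ has noise level $h'=h\sqrt{1+\gamma}$.

Let $\hat z$ be the point nearest to $y''$ in a finite $h$-net of $\mathcal M$. Then $\|\hat z-x\|\le2\|y''-x\|+h$, so $\mathbb E\|\hat z-x\|^4\le C_{\gamma,D}h'^4$. Apply to $y'$ a nearly minimax estimator for $\mathcal M\cap(\hat z+B_{rh'})$ with values in that ball. If $x$ lies outside the ball, the loss is at most $4\|\hat z-x\|^2$. By (5.1), the risk is at most
$$h'^2\bigl(\Lambda+o(1)+4C_{\gamma,D}r^{-2}\bigr).$$
Averaging the estimator over $W$ does not increase its risk. Letting $h\to0$, then $r\to\infty$, and then $\gamma\to0$ completes the proof. ∎

### 5.2. Proof of Theorem 3.3

We take $d=k$ and $D=2k$. Steps 1–4 prove part (a), and Steps 5–7 prove part (b).

**Step 1: Codimension one and two.** Suppose that $R(V_+\cup V_-)=k$. Choose estimators whose maximal risks tend to $k$. Their risks at $0$ bound them in $L^2(\mathcal N(0,I))$. By Mazur's lemma, some convex combinations of their tails converge almost everywhere. By convexity and Fatou's lemma, the limit $G$ has risk at most $k$ on $V_+\cup V_-$.

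If $G(y)\ne P_+y$ on a set of positive measure, strict convexity shows that $(G(y)+P_+y)/2$ has risk less than $k$ throughout $V_+$. Projecting this estimator onto $V_+$ and conditioning on $P_+y$ contradicts (F2). Hence $G(y)=P_+y$ almost everywhere. Likewise $G(y)=P_-y$ almost everywhere, which is impossible.

**Step 2: A prior in codimension three.** We use scale mixtures of Gaussians, of the kind introduced by Strawderman [17], adapted to the angles. For $0<\kappa\le1/4$, let $\nu_{\pm,\kappa}$ be the centered Gaussian law on $V_\pm$ with independent coordinates of variance $(\kappa a_j^2)^{-1}-1$ along $e_{\pm,j}$. For $0<\epsilon<1/4$, define finite measures
$$\pi_\pm=\int_\epsilon^{1/4}\kappa^{-3/2}\nu_{\pm,\kappa}\,d\kappa .$$

Write $t_{\pm,j}=\langle y,e_{\pm,j}\rangle$ and $b_j=1-\kappa a_j^2$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^6$. The unnormalized density of $y$ under $\pi_\pm$ is $p_\pm=\int_\epsilon^{1/4}p_{\pm,\kappa}\,d\kappa$, where
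$$p_{\pm,\kappa}(y)=a_1a_2a_3\,\varphi(y)\exp\Bigl(\frac12\sum_jb_jt_{\pm,j}^2\Bigr).$$
The corresponding density of the three coordinates $t_{\pm,j}$ is
$$f(t)=\frac{a_1a_2a_3}{(2\pi)^{3/2}}\,q_\epsilon\Bigl(\frac12\sum_ja_j^2t_j^2\Bigr),\qquad q_\epsilon(s)=\int_\epsilon^{1/4}e^{-\kappa s}d\kappa .$$

Let $g_\pm$ be the posterior mean under $\pi_\pm$, and let $|\pi_\pm|$ denote total mass. By (F4), the integrated risk of an estimator $G$ under $\pi_\pm$ is
$$3|\pi_\pm|-J_\epsilon+\int p_\pm\|G-g_\pm\|^2,\qquad J_\epsilon=\int\frac{\|\nabla f\|^2}{f}.$$
Adding these and minimizing pointwise in $G$ shows that
$$(|\pi_+|+|\pi_-|)\,\mathcal A\ \ge\ H_\epsilon-2J_\epsilon,\qquad H_\epsilon=\int\frac{p_+p_-}{p_++p_-}\|g_+-g_-\|^2 .\tag{5.2}$$

**Step 3: The shrinkage term.** Put $\omega=\frac13\sum_ja_j^2>0$. The substitution $z_j=a_jt_j$ and polar coordinates give
$$J_\epsilon=\frac{4\omega}{\sqrt\pi}\int_0^\infty s^{3/2}\frac{q_\epsilon'(s)^2}{q_\epsilon(s)}\,ds .$$
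By Cauchy–Schwarz, $q_\epsilon'^2/q_\epsilon\le q_0''$, and $s^{3/2}q_0''$ is integrable. We may therefore let $\epsilon\to0$ inside the integral.

Now $q_0(s)=\frac14q(s/4)$ with $q(z)=(1-e^{-z})/z$, and
$$z^{3/2}\frac{q'^2}{q}=z^{-3/2}(1-e^{-z})-2z^{-1/2}e^{-z}+z^{1/2}\sum_{i\ge2}e^{-iz}.$$
The integrals of the first two terms cancel. The third integrates to $\frac{\sqrt\pi}{2}(\zeta(3/2)-1)$. Since $\zeta(3/2)=2.61237\ldots$,
$$\lim_{\epsilon\to0}2J_\epsilon=2\bigl(\zeta(3/2)-1\bigr)\omega<3.23\,\omega .\tag{5.3}$$

**Step 4: The ambiguity term.** Let $y_j=(u_j,v_j)$ be the $j$th block of $y$. On this block, $g_\pm=(1-\bar\kappa_\pm a_j^2)P_\pm y_j$, where $\bar\kappa_\pm=-q_\epsilon'/q_\epsilon$ is evaluated at $\frac12\sum_ia_i^2t_{\pm,i}^2$. This number is the mean of a nonincreasing density on $[\epsilon,1/4]$, so it is at most $1/8+\epsilon/2$. Since $\|\bar\kappa_+P_+-\bar\kappa_-P_-\|\le\max\bar\kappa_\pm$ and $\|\Delta y_j\|=a_j\|y_j\|$, we obtain
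$$\|g_+-g_-\|^2\ge\Bigl(\frac78-\frac\epsilon2\Bigr)^2\sum_ja_j^2\|y_j\|^2 .$$

The function $(p,p')\mapsto pp'/(p+p')$ is concave and homogeneous of degree one, and hence superadditive. Therefore
$$\liminf_{\epsilon\to0}H_\epsilon\ge\frac{49}{64}\int_0^{1/4}I(\kappa)\,d\kappa,\qquad I(\kappa)=\int\frac{p_{+,\kappa}\,p_{-,\kappa}}{p_{+,\kappa}+p_{-,\kappa}}\sum_ja_j^2\|y_j\|^2\,dy .$$

The fraction in $I(\kappa)$ equals
$$\frac12\sqrt{p_{+,\kappa}\,p_{-,\kappa}}\ \operatorname{sech}\Bigl(\frac12\sum_jb_ja_ju_jv_j\Bigr).$$
Write $\operatorname{sech}z=\mathbb Ee^{iz\Xi}$, where $\Xi$ has density $\frac12\operatorname{sech}(\pi\xi/2)$. For fixed $\Xi$, the integral over the $j$th block is Gaussian with matrix
$$Q_j=\begin{pmatrix}1-b_j\cos^2(\theta_j/2)&-i\Xi b_ja_j/2\\-i\Xi b_ja_j/2&1-b_j\sin^2(\theta_j/2)\end{pmatrix}.$$
Here $\operatorname{tr}Q_j=2-b_j$ and $\det Q_j=a_j^2A_j$, where $A_j=\kappa+b_j^2(1+\Xi^2)/4$. The block contributes $(\det Q_j)^{-1/2}$ without the factor $\|y_j\|^2$, and $\operatorname{tr}Q_j\,(\det Q_j)^{-3/2}$ with it. Thus
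$$I(\kappa)=\frac12\sum_j(2-b_j)\,\mathbb E\bigl[A_j^{-1}(A_1A_2A_3)^{-1/2}\bigr].$$

We compare this with the orthogonal case. Put $c_j=1-a_j^2$ and $\varrho=(1-\kappa)/(1+\kappa)\in[3/5,1]$. Since $b_j\le(1-\kappa)(1+4\kappa c_j/3)$,
$$A_j\le\Bigl(1+\frac{4\kappa c_j}{3}\Bigr)^2\frac{(1+\kappa)^2}{4}(1+\varrho^2\Xi^2),\qquad 2-b_j\ge(1+\kappa)(1-\kappa c_j).$$
It follows that $I(\kappa)\ge48(1+\kappa)^{-4}\,\chi\,\mathbb E(1+\varrho^2\Xi^2)^{-5/2}$, where
$$\chi=\frac13\sum_j\frac{1-\kappa c_j}{(1+4\kappa c_j/3)^2}\prod_i\frac1{1+4\kappa c_i/3}.$$
The factor $\chi$ is positive. It is also at least $1-(1+\frac83+4)\kappa(1-\omega)$, and hence at least $1-8\kappa(1-\omega)$.

**Lemma 5.1.** For $3/5\le\varrho\le1$, $\ \mathbb E(1+\varrho^2\Xi^2)^{-5/2}\ge1/(1+\varrho)$.

The proof is in Appendix A.3. Since $1/(1+\varrho)=(1+\kappa)/2$, the lemma gives
$$I(\kappa)\ge24(1+\kappa)^{-3}\bigl(1-8\kappa(1-\omega)\bigr).$$
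The integrals of $(1+\kappa)^{-3}$ and $\kappa(1+\kappa)^{-3}$ over $[0,1/4]$ are $9/50$ and $1/50$. Hence
$$\liminf_{\epsilon\to0}H_\epsilon\ge\frac{49}{64}\cdot24\cdot\frac{1+8\omega}{50}\ge3.3075\,\omega .$$
By (5.3), the right side of (5.2) is positive for small $\epsilon$. This proves part (a).

**Step 5: A risk formula for orthogonal pairs.** Take $V_+=\mathbb R^k\times\{0\}$ and $V_-=\{0\}\times\mathbb R^k$. For $y=(u,v)$, put $s=\|u\|^2/2$, $t=\|v\|^2/2$ and $\nu=k/2$. We consider estimators
$$G(u,v)=\bigl(\alpha(s,t)u,\ \alpha(t,s)v\bigr).$$
By symmetry, it suffices to bound the risk at $x=(x_0,0)$.

Let $N$ be Poisson with mean $\|x_0\|^2/2$. We may realize $s$ and $t$ as conditionally independent $\mathrm{Gamma}(\nu+N)$ and $\mathrm{Gamma}(\nu)$ variables. Applying $x_0\cdot\nabla_{x_0}$ to this representation gives $\mathbb E[F(s)\langle x_0,u\rangle]=\mathbb E[2NF(s)]$. With $\beta=1-\alpha(s,t)$, expanding the loss yields
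$$\tfrac12\bigl(\mathbb E\|G-x\|^2-k\bigr)=\mathbb E\bigl[s\beta^2+t\,\alpha(t,s)^2-2(s-N)\beta\bigr].$$

Let $\bar\beta(s)=\mathbb E_t\beta$, which is smooth for our choices below. Integration by parts gives $\mathbb E[(s-N)\bar\beta\mid N]=\mathbb E[\nu\bar\beta+s\bar\beta'\mid N]$. It therefore suffices to prove
$$\mathbb E[\psi(s)\mid N=i]\le0\quad\text{for all integers }i\ge0,\tag{5.4}$$
where
$$\psi(s)=\mathbb E_t\bigl[s\beta^2+t\,\alpha(t,s)^2\bigr]-2\nu\bar\beta(s)-2s\bar\beta'(s).$$

**Step 6: Codimension at least five.** Take $\alpha(s,t)=(1-\lambda t/s)\mathbf 1_{\{t<s\}}$. This selects the larger block and shrinks it as in [8], using the other block to estimate the noise level.

Put $z=t/s$, and let $p$ be the $\mathrm{Gamma}(\nu)$ density. Then $s\beta^2+t\alpha(t,s)^2=tF(z)$, where
$$F(z)=\lambda^2z\quad(z<1),\qquad F(z)=z^{-1}+(1-\lambda/z)^2\quad(z>1).$$
The jump of $F$ at $1$ is $2(1-\lambda)$. Integration by parts in $t$, and differentiation of $\bar\beta$, give
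$$\mathbb E_t[tF]=\mathbb E_t[\nu F+zF']+2(1-\lambda)sp(s),\qquad s\bar\beta'=-\mathbb E_t[\lambda z\mathbf 1_{\{z<1\}}]-(1-\lambda)sp(s).$$
Hence $\psi(s)=\mathbb E_t\Phi(z)+4(1-\lambda)sp(s)$, where
$$\Phi(z)=\begin{cases}\lambda z\,\bigl((\nu+1)\lambda-2(\nu-1)\bigr),&z<1,\\ -\nu+(\nu-1)(1-2\lambda)z^{-1}+(\nu-2)\lambda^2z^{-2},&z>1.\end{cases}$$

For $k\ge6$, choose $\lambda=1$. Then $\Phi\le0$, and (5.4) follows.

For $k=5$, choose $\lambda=4/5$. Then $\Phi(z)=-4z/25$ for $z<1$, and $\Phi(z)\le-5/2$ for $z>1$. Given $N=i$, the density of $z$ is proportional to $z^{3/2}(2/(1+z))^K$ with $K=i+5$. Its value at $1$ is $\mathbb E[sp(s)\mid N=i]$. It therefore suffices to show that
$$\frac4{25}\int_0^1z^{5/2}\Bigl(\frac2{1+z}\Bigr)^Kdz+\frac52\int_1^\infty z^{3/2}\Bigl(\frac2{1+z}\Bigr)^Kdz\ \ge\ \frac45 .$$

Restrict the first integral to $[0,1/2]$ and apply Jensen's inequality. On this interval, the weight $z^{5/2}$ has mass greater than $1/40$ and mean $7/18$. In the second integral, use $z\ge(1+z)/2$. The left side is then at least
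$$\frac1{250}\Bigl(\frac{36}{25}\Bigr)^K+\frac{10}{2K-5}.$$
This is convex for $K\ge5$. Its values at $K=10,11,12$ are $0.820$, $0.809$ and $0.844$ to three decimals. Its minimum over the integers therefore exceeds $4/5$.

**Step 7: Codimension four.** Here $\nu=2$. Take
$$\alpha(s,t)=\Bigl(1-\frac{\lambda(s)}s\Bigr)\mathbf 1_{\{t<s\}},\qquad\lambda(s)=2-4e^{-s/2}.$$
Since $\mathbb P(t>s)=(1+s)e^{-s}$, the definition of $\psi$ gives
$$e^s\psi(s)=-(e^s-1-s)\Bigl(2\lambda'+\frac{2\lambda-\lambda^2}s\Bigr)+(s-4)(1+s)+2s(s-\lambda)+Q(s),$$
where
$$Q(s)=e^s\int_s^\infty(t-\lambda(t))^2e^{-t}dt=s^2-2s+2+\Bigl(\frac{16s}3-\frac{64}9\Bigr)e^{-s/2}+8e^{-s}.$$
Collecting terms,
$$-se^s\psi(s)=(4s+8)e^{s/2}-(4s^3-9s^2-2s+16)-\Bigl(\frac{52s^2}3+\frac{44s}9+8\Bigr)e^{-s/2}+(8s+16)e^{-s}.$$

Put $M=i+1$ and integrate $\psi$ against the density $s^Me^{-s}/M!$. We obtain
$$-M2^M\,\mathbb E[\psi(s)\mid N=i]=U_M-W_M-X_M+\Bigl(\frac23\Bigr)^M\Bigl(\frac{8M}3+16\Bigr),\tag{5.5}$$
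where
$$U_M=\frac83(M+3)\Bigl(\frac43\Bigr)^M,\qquad W_M=\frac{M^3}2-\frac{3M^2}4-\frac{9M}4+16,$$
$$X_M=\Bigl(\frac45\Bigr)^M\Bigl(\frac{208M(M+1)}{75}+\frac{88M}{45}+8\Bigr).$$

**Lemma 5.2.** The right side of (5.5) is positive for every integer $M\ge1$.

The proof is in Appendix A.4. This gives (5.4) and completes part (b). ∎

### 5.3. Proof of Theorem 3.4

Again take $d=k$ and $D=2k$, and write $\theta=\theta_1$. Our estimators treat the two planes symmetrically, so we bound their risks at $x\in V_+$. Put
$$y=x+Z,\qquad \xi=\Delta x,\qquad r=\|\xi\|=\operatorname{dist}(x,V_-),$$
$$z=\Delta y=\xi+\Delta Z,\qquad\eta=\langle y,\Delta y\rangle=r^2+2\langle\xi,Z\rangle+\langle Z,\Delta Z\rangle .$$
The eigenvalues of $\Delta$ are $\pm a_j$. Cauchy–Schwarz therefore gives
$$\mathbb Ee^{-\eta/24}\le e^{-r^2/24+r^2/144}\prod_j(1-a_j^2/36)^{-1/4}\le\exp\Bigl(-\frac{5r^2}{144}+\frac S{72}\Bigr).\tag{5.6}$$

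**Step 1: Reduction to bounded $S$.**

**Lemma 5.3.** If $S\ge64$, the pair is free.

The proof is in Appendix A.5. Since $S_*<3$, the theorem holds for $S\ge64$. From now on assume that $S<64$. Then $\operatorname{tr}\Delta^2\le2S\theta\le C\theta$, so both $\|\Delta Z\|$ and $\langle Z,\Delta Z\rangle$ have $L^4$ norm at most $C\sqrt\theta$.

**Step 2: The denoiser.** By (3.1), there is a universal $b>0$ such that $m$ is increasing on $[0,b]$. Define
$$w=\frac1{1+e^{\eta/2}},\qquad\rho=\max\{\|z\|^2,b^2\},\qquad F(y)=\frac{S\,|\Delta|y}{\rho},$$
$$G(y)=(1-w)P_+y+wP_-y-F(y).$$
The correction $F$ is a regularized shrinkage term of the form studied by Tan [18], with direction matrix $|\Delta|$. This choice matters because $|\Delta|$ has the same trace $S$ on both planes.

Since $G-x=P_+Z-wz-F$, (F3) gives
$$\mathbb E\|G-x\|^2-k=\mathbb E\Bigl[\|wz+F\|^2-2\operatorname{tr}\bigl(P_+\nabla(wz)\bigr)-2\operatorname{tr}(P_+\nabla F)\Bigr].$$
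We have $\nabla w=-w(1-w)z$ and $\operatorname{tr}(P_+\Delta)=\sum_ja_j^2\ge0$. Using also $\|\Delta\|\le\theta$, we find
$$\operatorname{tr}\bigl(P_+\nabla(wz)\bigr)\ge-w\|P_+z\|^2,\qquad\operatorname{tr}(P_+\nabla F)\ge\frac{S^2-2S\theta}\rho,\qquad\|F\|^2\le\frac{S^2}\rho .$$
Let $U$ exchange the two coordinates in each block, so that $|\Delta|y=Uz$. Then
$$\mathbb E\|G-x\|^2-k\le\mathbb E\Bigl[w^2\|z\|^2+2w\|P_+z\|^2+\frac{2S}{b^2}w|\langle z,Uz\rangle|\Bigr]-(S^2-4S\theta)\,\mathbb E\frac1\rho .\tag{5.7}$$

**Step 3: Upper bound.** Let $w_0=(1+e^{r^2/2+\langle\xi,Z\rangle})^{-1}$. By (3.1), $r^2\mathbb Ew_0^2=m(r)$. We also have $|w-w_0|\le|\langle Z,\Delta Z\rangle|$.

In the $j$th block, $\xi$ is a multiple of $(\sin(\theta_j/2),\cos(\theta_j/2))$. Hence $\|P_+\xi\|\le\theta r$ and $|\langle\xi,U\xi\rangle|\le\theta r^2$. By Step 1, each of
$$\|z\|^2-r^2,\qquad r^2(w-w_0),\qquad\|P_+z\|^2,\qquad\langle z,Uz\rangle$$
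has $L^2$ norm at most $C\sqrt\theta(1+r^2)$.

Since $w^2\le e^{-\eta/24}$, (5.6) bounds the $L^2$ norm of $w$ by $Ce^{-cr^2}$. The same argument applies to $w_0$. By Cauchy–Schwarz, the first expectation in (5.7) is at most
$$m(r)+C\sqrt\theta\,(1+r^2)e^{-cr^2}.$$

Put $\bar r=\max\{r,b\}$. Then $|\bar r/\sqrt\rho-1|\le\|\Delta Z\|/b$, and so $|\bar r^2\,\mathbb E\rho^{-1}-1|\le C\sqrt\theta$. Moreover, $m(r)\le m(\bar r)$ and $(1+r^2)e^{-cr^2}\le C/\bar r^2$. We conclude that
$$\mathbb E\|G-x\|^2-k\le m(\bar r)-\frac{S^2-C\sqrt\theta}{\bar r^2}.$$
The right side is at most $\Psi(S)+C\sqrt\theta/b^2$. If $S^2\ge S_*^2+C\sqrt\theta$, it is nonpositive for every $x$, and the pair is free.

**Step 4: Lower bound.** Since $\mathcal A\ge0$, we may assume that $S<S_*$. Let $r_*$ maximize $r^2m(r)$. For $r>r_*$,
$$m(r)-\frac{S^2}{r^2}\le\frac{S_*^2-S^2}{r^2}<\frac{S_*^2-S^2}{r_*^2}=m(r_*)-\frac{S^2}{r_*^2}.$$
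Thus the supremum defining $\Psi(S)$ is attained at some $r\le r_*$, and $S^2/r^2\le m(r)\le C$ there. Fix this $r$.

Let $T=\operatorname{diag}(2\tan(\theta_j/2))$ and $\tau=\operatorname{tr}T$. Then $\|T\|\le C\theta$ and $\tau\le S(1+C\theta^2)$. Grouping the first and second coordinates of the blocks, we have $V_\pm=\{(u,\pm Tu/2):u\in\mathbb R^k\}$. Choose a uniform random sign and, independently, $u\sim\mathcal N(u_0,\lambda T^{-1})$, where
$$\lambda=\min\{r^2/\tau,\ \theta^{-1/2}\},\qquad\|Tu_0\|^2=r^2-\lambda\tau .$$

Even if the sign is revealed, the Bayes risk for $u$ is
$$\operatorname{tr}\bigl(I+T/\lambda+T^2/4\bigr)^{-1}\ge k-\frac\tau\lambda-\frac{\operatorname{tr}T^2}4\ge k-\frac{S^2}{r^2}-C\sqrt\theta .$$
Even if $u$ is revealed, the Bayes risk for $\pm Tu/2$ is $\mathbb E\,m(\|Tu\|)$. Our choices give
$$\mathbb E\|Tu\|^2=r^2,\qquad\operatorname{Var}\|Tu\|^2\le4\lambda\|T\|r^2\le C\sqrt\theta .$$
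The function $v\mapsto\operatorname{sech}\sqrt v$ has bounded derivatives on $[0,\infty)$. By (3.1), $v\mapsto m(\sqrt v)$ therefore has a bounded second derivative. Taylor's formula gives $\mathbb E\,m(\|Tu\|)\ge m(r)-C\sqrt\theta$.

Adding the two risks proves $\mathcal A\ge\Psi(S)-C\sqrt\theta$. Finally, $\Psi(S)\ge S_*(S_*-S)/r_*^2$. Hence $\mathcal A>0$ when $S\le S_*-C_2\sqrt\theta$ and $C_2$ is large enough. ∎

### 5.4. Proof of Corollary 3.5

The second assertion follows from Lemma 5.3. If the first fails, there is a sequence of free pairs with $S':=\sum_{j\ge4}a_j\to0$. Each has $k\ge4$ by Theorem 3.3. Pass to a subsequence along which $\theta_1,\theta_2,\theta_3$ converge.

If $\theta_1\to0$, then $S\to0$, which contradicts Theorem 3.4. Otherwise, the limiting angles define two distinct three-dimensional subspaces of $\mathbb R^6$. By Theorem 3.3(a) and (F1), there is a finitely supported law of $(\varsigma,t_1,t_2,t_3)\in\{\pm\}\times\mathbb R^3$ for which $\sum_{j\le3}t_je_{\varsigma,j}$ has Bayes risk $3+\delta$ in the limiting pair, with $\delta>0$.

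Use this law along the sequence, and add independent coordinates $t_j\sim\mathcal N(0,1/a_j)$ for $j\ge4$. Even given $\varsigma$, the $j$th added block has Bayes risk $1/(1+a_j)\ge1-a_j$. The laws of the observations in the added blocks under the two signs have Kullback–Leibler divergence
$$\sum_{j\ge4}\frac{a_j}{2(1+a_j)}\le\frac{S'}2 .$$
Their total variation distance therefore tends to zero. The target in the first three blocks is bounded, so its Bayes risk tends to $3+\delta$. Hence $\mathcal A\ge\delta-o(1)$, a contradiction. ∎

## 6. Conclusion

Whether a crossing raises the worst-case denoising error depends only on its principal angles. Codimension four is the first in which a crossing can be free. For shallow crossings, the cost is $\Psi(\sum_j\sin\theta_j)$ up to a vanishing error, and it disappears at $S_*$.

We have not determined the exact set of free angles for a fixed $k\ge4$, or treated points where three or more components meet. Our results concern the error floor, and do not bound the network size needed to reach it.

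## Appendix A. Proofs of auxiliary results

### A.1. Proof of Lemma 2.1

For (i), estimating the two factors separately gives the upper bound. Product priors and (F1) give the lower bound.

For (ii), project an estimator for $K'$ onto $B_{r+1}$. This does not increase its risk on $K'\cap B_{r+1}$. Moving the mean by at most $\delta$ within $B_{r+1}$ changes the loss by at most $4(r+1)\delta$, and changes the law of the observation by at most $\delta$ in total variation. The loss is bounded by $4(r+1)^2$, so the claim follows. ∎

### A.2. Proof of Proposition 3.1

Given the training set, the error under $\mu$ is at least the Bayes risk of $\mu$. The lower bound follows from (F1).

For the upper bound, take a nearly minimax estimator with values in $[-B,B]^D$ and round its values to a fine grid $x_1,\dots,x_J$. The result equals $\mathcal D\circ\mathcal E$, where $\mathcal E$ takes values in $\{1,\dots,J\}$ and $\mathcal D$ is the piecewise linear interpolation of $j\mapsto x_j$. The map $\mathcal D$ is a ReLU network.

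Since $\mathcal M$ is compact, the densities of $x+hZ$, $x\in\mathcal M$, have a common integrable envelope. ReLU networks with values in $[1,J]$ approximate $\mathcal E$ in $L^1$ of this envelope. Hence some pair of networks has risk at most $R_h(\mathcal M)+\delta$ throughout $\mathcal M$. Any additional latent coordinates can be set to zero.

Fix bounded network classes containing this pair. The loss is bounded, and is Lipschitz in the finitely many weights with constant $O(1+\|y\|)$. The expected uniform deviation between empirical and population risks is therefore $O(n^{-1/2})$, uniformly in $\mu$ [21, Example 19.7 and Corollary 19.35]. ∎

### A.3. Proof of Lemma 5.1

The product formula for $\cosh$, together with $\pi^2/8-1<1/4$, gives
$$\cosh\frac{\pi\xi}2=\prod_{j\ge0}\Bigl(1+\frac{\xi^2}{(2j+1)^2}\Bigr)\le(1+\xi^2)e^{\xi^2/4}.$$
Put $z=\sqrt{(2+5\varrho^2)/7}$. Concavity of the logarithm gives $(1+\xi^2)(1+\varrho^2\xi^2)^{5/2}\le(1+z^2\xi^2)^{7/2}$. Hence
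$$\mathbb E(1+\varrho^2\Xi^2)^{-5/2}\ge\frac12\int_{\mathbb R}\frac{1-\xi^2/4}{(1+z^2\xi^2)^{7/2}}\,d\xi=\frac{16z^2-1}{30z^3}.$$

The function $z$ is convex in $\varrho$. Checking the endpoints of $[3/5,1]$ shows that $z\le(3+5\varrho)/8$, or equivalently $1+\varrho\ge(8z+2)/5$. Finally, $0.7\le z\le1$, and so
$$(8z+2)(16z^2-1)-150z^3=(1-z)(22z^2-10z-2)\ge0 .$$
Combining these inequalities proves the lemma. ∎

### A.4. Proof of Lemma 5.2

All the quantities are rational, and we round them to two decimals. For $M=1,2,3,4$, the right side of (5.5) equals $0.76$, $2.41$, $4.90$ and $8.06$.

For $M=5,6,7,8$, the values of $X_M$ are $33.09$, $35.71$, $37.12$ and $37.47$. For $M\ge8$, we have $X_{M+1}/X_M\le\frac45\cdot\frac{M+2}M\le1$. Thus $X_M<38$ for all $M\ge5$.

For $M=5,6,7$, the values of $U_M-W_M$ are $41.40$, $51.35$ and $64.77$. Its first and second forward differences at $M=5$ are therefore positive. Its third forward difference is
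$$\frac8{81}(M+15)\Bigl(\frac43\Bigr)^M-3,$$
which is positive for $M\ge5$. Hence $U_M-W_M>41>X_M$ for all $M\ge5$. ∎

### A.5. Proof of Lemma 5.3

We use the notation of Section 5.3 and the risk calculation for exponential weights due to Leung and Barron [11]. Redefine $\rho=S+\|z\|^2$, and put
$$F_\pm=\frac{S\,P_\pm|\Delta|y}{2\rho},\qquad g_\pm=P_\pm y-F_\pm,\qquad\delta_\pm=\|y-P_\pm y\|^2 .$$
Let $G=w_+g_++w_-g_-$, where $w_\pm\propto e^{-\delta_\pm/8}$ and $w_++w_-=1$. Note that $\delta_--\delta_+=\eta$.

Up to a term common to both signs, $\nabla\log w_\pm=(g_\pm+F_\pm)/4$. Therefore
$$\|G-y\|^2+2\operatorname{div}G=\sum_\pm w_\pm\Bigl(\delta_\pm+\|F_\pm\|^2+2k-2\operatorname{div}F_\pm-\tfrac12\|g_\pm-G\|^2+\tfrac12\langle F_\pm,g_\pm-G\rangle\Bigr).$$
The last two terms sum to at most $\|F_\pm\|^2/8$. Direct differentiation gives $\operatorname{div}F_\pm\ge S(S-2)/(2\rho)$, and we have $\|F_\pm\|^2\le S^2/(4\rho)$. For $S\ge64$, it follows that
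$$2\operatorname{div}F_\pm-\tfrac98\|F_\pm\|^2\ge\frac{S^2}{2\rho}.$$

By (F3), the risk of $G$ is $\mathbb E[\|G-y\|^2+2\operatorname{div}G]-2k$. Since $\mathbb E\delta_+=k$ and $\mathbb E\rho\le3S+r^2$, Jensen's inequality gives
$$\mathbb E\|G-x\|^2-k\le\mathbb E\frac\eta{1+e^{\eta/8}}-\frac{S^2}{2(3S+r^2)} .$$
We have $\eta/(1+e^{\eta/8})\le\min\{3,\,5e^{-\eta/24}\}$. If $r^2\le S$, the right side above is at most $3-S/8<0$. If $r^2>S$, then (5.6) bounds it by
$$5e^{-r^2/48}-\frac{S^2}{8r^2}\le\frac{240-512}{r^2}<0 .$$
Thus the risk is at most $k$ on both planes. ∎

## References

[1] P. C. Bellec, Optimal bounds for aggregation of affine estimators, *Ann. Statist.*, 46 (2018), 30–59.

[2] N. Brosse and A. S. Dalalyan, Boundary-layer asymptotics for Gaussian-smoothed singular measures, arXiv:2607.04514, 2026.

[3] L. D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, 42 (1971), 855–903.

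[4] L. T. Butler and B. Levit, A Bayesian approach to the estimation of maps between Riemannian manifolds, II: Examples, arXiv:0908.2612, 2009.

[5] H. Chen and C. Li, Minimax rates and improved spectral convergence for multi-manifold clustering, arXiv:2610.15892, 2026.

[6] E. I. George, Minimax multiple shrinkage estimation, *Ann. Statist.*, 14 (1986), 188–205.

[7] P. R. Halmos, Two subspaces, *Trans. Amer. Math. Soc.*, 144 (1969), 381–389.

[8] W. James and C. Stein, Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961, 361–379.

[9] I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, book draft, 2019.

[10] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed., Springer, 1998.

[11] G. Leung and A. R. Barron, Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory*, 52 (2006), 3396–3410.

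[12] H. Liu, A. Havrilla, R. Lai, and W. Liao, Deep nonparametric estimation of intrinsic data structures by chart autoencoders: Generalization error and robustness, *Appl. Comput. Harmon. Anal.*, 68 (2024), 101602.

[13] R. Martinez, R. Tang, and L. Lin, A deep generative approach to stratified learning, arXiv:2604.10650, 2026.

[14] J. Peng, Optimal rates for aggregation of affine estimators, arXiv:2609.07166, 2026.

[15] C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1956, 197–206.

[16] C. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, 9 (1981), 1135–1151.

[17] W. E. Strawderman, Proper Bayes minimax estimators of the multivariate normal mean, *Ann. Math. Statist.*, 42 (1971), 385–388.

[18] Z. Tan, Improved minimax estimation of a multivariate normal mean under heteroscedasticity, *Bernoulli*, 21 (2015), 574–603.

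[19] P. Vincent, H. Larochelle, Y. Bengio, and P.-A. Manzagol, Extracting and composing robust features with denoising autoencoders, *Proc. 25th International Conference on Machine Learning*, 2008, 1096–1103.

[20] H. Yan, R. Lai, and W. Liao, A geometric understanding of denoising autoencoder with applications to image denoising, arXiv:2611.19653, 2026.

[21] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
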